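# Sprouting search on analytic functions - the exact limit of decoupling and the number of limit points

Claude

*Autonomous unpublished manuscript*

Sprouting search, the asynchronous direct search framework of Bűrmen and Tuma, lets the sufficient descent $h$ be chosen almost independently of the stepsize $\Lambda$. Its convergence theorem covers only the origins at which the trial steps fail. This paper studies the whole sequence of origins for real analytic cost functions with compact level sets. For a single worker that follows a prescribed schedule and has no additional search process, an explicit condition on the schedule is necessary and sufficient for convergence on all such functions. For geometric stepsizes and $h=c\Lambda^q$, $q>1$, the condition reads $q\le2$. For each $q>2$ even coordinate search with step halving fails to converge on a polynomial in six variables, from almost every starting point and for every polling order. Clusters of $p$ workers are then considered, in which the workers satisfy the condition, exchange only successful trial points, and accept a received point only if it beats their own. Such a cluster has at most $p$ limit points, whatever the delays. If $p\le2$, every worker converges to a stationary point. If $p\ge3$, up to $p-2$ limit points can be nonstationary, and this number is attained.

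**Keywords:** direct search; asynchronous parallel optimization; sufficient descent; Łojasiewicz inequality; counterexamples

**Mathematics Subject Classifications:** 65K05; 65Y05; 90C56

## 1 Introduction

Direct search methods minimize a cost function $f:\mathbb R^n\to\mathbb R$ by comparing its values at trial points placed around a current point, the origin. Their theory [1–3] rests on the iterations in which all steps of a positive spanning set fail. Methods based on sufficient descent, such as [4, 5], tie the required descent $h$ to the stepsize $\Lambda$ through a fixed function.

Bűrmen and Tuma [6] removed this tie. Their sprouting search needs only $\Lambda\to0$ and $h/\Lambda\to0$ along the failed iterations, and a positive lower bound on $h$ between any two of them. Several workers may run it asynchronously and take over each other's points. The theorem of [6] states that the gradient tends to zero along the origins of the failed iterations. The discussion in [6, sections 5 and 7] speaks more broadly of the limit points of every worker. This raises two questions. How much of the freedom in choosing $h$ survives if all origins are to converge? And what does the exchange of points do to the set of limit points?

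Known results on the whole sequence add requirements, such as complete polling [1, 2], expansion of successful steps (see [3]), or a nondegenerate minimizer [7]. Some requirement is needed. Powell [8] made coordinate descent cycle, and Audet [9] constructed pattern search runs with infinitely many limit points and with a nonstationary one. These examples use particular starting points and no sufficient descent test.

For analytic functions the Łojasiewicz inequality [10] forces many descent methods to converge [11, 12], including some based on finite differences [13]. These results compare each step with the current gradient. A direct search step can be nearly orthogonal to the gradient and much shorter than it, so they do not apply directly.

We prove three results for analytic functions with compact level sets.

1. For a single worker without an additional search process, we characterize the schedules of $\Lambda$ and $h$ that guarantee convergence. Every other schedule admits a run on a polynomial in two variables whose limit points fill a closed curve, with only one of them stationary (theorem 4.4).
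2. For $p$ workers that satisfy the same condition, exchange successful points and accept them greedily, there are at most $p$ limit points. At most $\max(p-2,0)$ of them are nonstationary. Both bounds are attained (theorems 5.2 and 5.3).
3. Take $h=c\Lambda^q$ with $q>1$. Coordinate search with step halving always converges if $q\le2$. For each $q>2$ there is a polynomial on which it fails to converge from almost every starting point (theorem 6.3).

The theorem of [6] is not affected by our examples, but its extension to all limit points is false.

Section 2 collects two known gradient estimates, and section 3 describes the search. Single workers are treated in section 4 and clusters in section 5. Section 6 is devoted to coordinate search.

*Notation.* Vectors are written in boldface, $\|\cdot\|$ is the euclidean norm, and $\mathbf e_i$ are the coordinate vectors. Throughout, $f$ is real analytic and all sets $\{\mathbf x:f(\mathbf x)\le a\}$ are compact. A limit point of a worker is a limit point of its sequence of origins.

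## 2 Failed steps and the gradient

Fix $0<\gamma\le1$ and $0\le\theta<\pi/2$. The next definition describes the situation in which a search direction generator (SDG) of [6] returns the zero vector.

**Definition 2.1** A point $\mathbf x$ is $(\Lambda,h)$-*enclosed* if there is a finite set $\mathcal B$ with two properties.

- Every $\mathbf b\in\mathcal B$ satisfies $\gamma\Lambda\le\|\mathbf b\|\le\Lambda$ and $f(\mathbf x+\mathbf b)\ge f(\mathbf x)-h$.
- For every unit vector $\mathbf q$, some $\mathbf b\in\mathcal B$ satisfies $\mathbf q^{\mathrm T}\mathbf b\ge\|\mathbf b\|\cos\theta$.

The following estimate is standard [2].

**Lemma 2.2** *For every compact set $\mathcal C$ there is a constant $K$ such that every $(\Lambda,h)$-enclosed $\mathbf x\in\mathcal C$ with $\Lambda\le1$ satisfies $\|\nabla f(\mathbf x)\|\le K\max(\Lambda,h/\Lambda)$.*

*Proof* Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing the $1$-neighbourhood of $\mathcal C$. Assume $\nabla f(\mathbf x)\neq\mathbf 0$ and choose $\mathbf b\in\mathcal B$ within angle $\theta$ of $-\nabla f(\mathbf x)$. Then
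$$-h\le f(\mathbf x+\mathbf b)-f(\mathbf x)\le-\|\nabla f(\mathbf x)\|\|\mathbf b\|\cos\theta+L\|\mathbf b\|^2/2 .$$
Hence $\|\nabla f(\mathbf x)\|\cos\theta\le L\Lambda/2+h/(\gamma\Lambda)$. □

**Lemma 2.3** *For every compact set $\mathcal C$ and every $f^*\in\mathbb R$ there are $K,\eta>0$ and $0<\alpha<1$ such that*
$$|f(\mathbf x)-f^*|^\alpha\le K\|\nabla f(\mathbf x)\|\quad\text{for all }\mathbf x\in\mathcal C\text{ with }|f(\mathbf x)-f^*|\le\eta .$$

*Proof* Łojasiewicz's theorem [10] (see also [11]) states that each point with $f=f^*$ has a neighbourhood in which such an inequality holds. Cover $\mathcal C\cap\{f=f^*\}$ by finitely many of these neighbourhoods and take the largest $K$ and $\alpha$. For small $\eta\le1$ they also cover $\mathcal C\cap\{|f-f^*|\le\eta\}$. □

## 3 The search

There are finitely many workers, each with its own starting point. A worker repeats algorithm 1, forever or until it stops. *Releasing* a point means making it available as a future origin, to the worker itself or to others.

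**Algorithm 1** One iteration of a worker with origin $\mathbf x$.

1. Choose $\Lambda>0$ and $h>0$.
2. Evaluate $f$ at finitely many trial points within distance $\Lambda$ of $\mathbf x$, and release any subset of them.
3. Choose the new origin $\mathbf x^+$. It is either $\mathbf x$, or a point of lower cost that is a starting point or has already been released by some worker.

An iteration is *successful* if $f(\mathbf x^+)<f(\mathbf x)-h$. The worker may declare an iteration *certifying* if $\mathbf x$ is $(\Lambda,h)$-enclosed. Every iteration must be successful or certifying. Only finitely many iterations start in a bounded time interval, and a point is released after its iteration has started. Messages may be delayed, reordered or lost.

An iteration is one pass of the outer loop of [6, algorithm 2]. We restrict the finite search process of that algorithm to points found by the workers, since an unrestricted process could move the origin to any better point.

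In the examples of sections 4 and 5 the SDG proposes at most two prescribed steps with lengths in $[\Lambda/2,\Lambda]$. It then proposes $\pm\Lambda\mathbf q_1,\pm\Lambda\mathbf q_2$ for an orthonormal basis of the plane, and returns zero if all steps have failed. These SDGs are feasible in the sense of [6], with $\gamma=1/2$ and $\theta=\pi/4$.

Number the iterations of a worker by $t$ and put
$$\sigma_t=h_t/\Lambda_t,\qquad \varepsilon_t=\max(\Lambda_t,\sigma_t),\qquad \mu_t=\min\{\varepsilon_s: s<t,\ s\text{ certifying}\}.$$
Thus $\sigma_t$ is the slope demanded of a step, and $\mu_t$ is the best accuracy certified so far.

**Definition 3.1** A worker satisfies the *slope condition* if $\mu_t\to0$ and, for every $\delta>0$,
$$\sigma_t\ge\mu_t^{1+\delta}\quad\text{for all large }t. \tag{1}$$

The requirement $\mu_t\to0$ follows from the assumptions of [6]. Only (1) is new.

**Definition 3.2** A *schedule* is a sequence of positive pairs $(\Lambda_k,h_k)$ with $\Lambda_k\to0$ and $h_k/\Lambda_k\to0$. A worker follows it if it uses the $k$-th pair throughout its $k$-th *stage*, which ends with its $k$-th certifying iteration. A run is *sequential* if there is one worker, which never stops, moves to one of its current trial points in a successful iteration, and otherwise stays.

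Every stage is finite, because $f$ is bounded below. For a worker that follows a schedule we index $\sigma$, $\varepsilon$ and $\mu$ by stages, so that $\mu_k=\min_{j<k}\varepsilon_j$. The slope condition is then a property of the schedule.

## 4 Convergence of a single worker

### 4.1 *Sufficiency of the slope condition*

The first lemma uses the telescoping argument of [10, 11]. The gradient at an earlier enclosed origin takes the place of the current gradient. The lemma holds whatever the other workers do.

**Lemma 4.1** *If a worker satisfies the slope condition, then it has a stationary limit point, and the sum of $\Lambda_t$ over its successful iterations is finite.*

*Proof* The origins $\mathbf x_t$ lie in a compact set, and their costs decrease to some $f^*$. Put $a_t=f(\mathbf x_t)-f^*$. Let $s(t)<t$ attain the minimum that defines $\mu_t$. Since $\mu_t\to0$, we have $s(t)\to\infty$. Lemma 2.2 gives $\nabla f(\mathbf x_{s(t)})\to\mathbf 0$, which proves the first claim.

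By lemmas 2.2 and 2.3, $a_t^\alpha\le a_{s(t)}^\alpha\le K\mu_t$ for large $t$ and some $K$. Choose $\delta>0$ with $\beta=\alpha(1+\delta)<1$. Then (1) gives $\sigma_t\ge\kappa a_t^\beta$ for large $t$ and some $\kappa>0$. In a late successful iteration $a_t>0$, and concavity of $a^{1-\beta}$ yields
$$\Lambda_t=\frac{h_t}{\sigma_t}\le\frac{a_t-a_{t+1}}{\kappa a_t^\beta}\le\frac{a_t^{1-\beta}-a_{t+1}^{1-\beta}}{\kappa(1-\beta)} .$$
The right-hand side is summable. □

### 4.2 *Necessity of the slope condition*

For odd $m\ge3$ let
$$F(x,y)=x^2+g(y),\qquad g(y)=y^m+y^{m+1}.$$
The level sets of $F$ are compact. Its zero set $\Gamma$ is a closed curve through $(0,-1)$ with a cusp at $(0,0)$. The cusp is the only stationary point on $\Gamma$. We first construct a descending spiral around $\Gamma$.

**Lemma 4.2** *There are $\bar b\in(0,1]$ and $\kappa>0$, depending only on $m$, with the following property. For $0<b\le\bar b$ and $0<\Lambda<1/2$ there is a finite sequence of steps from $(0,b)$ to $(0,b/2)$, each of which has length in $[\Lambda/2,\Lambda]$ and decreases $F$ by at least $\kappa b^m\Lambda$. As $b,\Lambda\to0$, the distance from any point of $\Gamma$ to the visited points tends to zero.*

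*Proof* The function $g$ decreases up to $-m/(m+1)$ and increases afterwards. Also $g(-1)=0$ and $g'(-1)=-1$. So for small $\bar b$ there is an analytic function $\zeta(\beta)\le-1$ on $[0,2\bar b]$ with $g(\zeta(\beta))=g(\beta)$ and $\zeta(0)=-1$. For $-1\le\varphi\le2\pi+1$ put
$$\beta=b\Big(1-\frac{\varphi}{4\pi}\Big),\qquad y=\beta\cos^2\frac\varphi2+\zeta(\beta)\sin^2\frac\varphi2,\qquad w=g(\beta)-g(y).$$
Since $\zeta(\beta)\le y\le\beta$, we have $w\ge0$. Moreover $w$ vanishes at $0$, $\pi$ and $2\pi$.

The derivatives $y'$, $w'$ and $w''$ are bounded in absolute value by a constant $K$ independent of $b$. For $\varphi\in[0,2\pi]$, Taylor's formula with the increment $-w'/K$ gives $0\le w-w'^2/(2K)$. This is Glaeser's inequality [14], and it shows that $\sqrt w$ is Lipschitz uniformly in $b$. The same is then true of the curve
$$\mathbf z(\varphi)=(\sqrt w,y)\ \text{ on }[0,\pi],\qquad \mathbf z(\varphi)=(-\sqrt w,y)\ \text{ on }[\pi,2\pi].$$
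The curve runs from $(0,b)$ to $(0,b/2)$. Along it $F=g(\beta)$ decreases at a rate of at least $m(b/2)^{m-1}b/(4\pi)$. So for some $\kappa>0$,
$$F(\mathbf z(\varphi))-F(\mathbf z(\varphi'))\ge2\kappa b^m\|\mathbf z(\varphi)-\mathbf z(\varphi')\|,\qquad \varphi<\varphi'. \tag{2}$$

Let $\varphi_0=0$, and let $\varphi_{l+1}$ be the first parameter after $\varphi_l$ at which the curve is at distance $\Lambda/2$ from $\mathbf z(\varphi_l)$. Stop as soon as $\varphi_l\ge\pi$ and $\|\mathbf z(\varphi_l)-\mathbf z(2\pi)\|\le\Lambda$, and then step to $\mathbf z(2\pi)$.

Because $\|\mathbf z(\pi)-\mathbf z(2\pi)\|\ge1$, the next parameter exists until we stop. By (2) we stop after finitely many steps. At that moment $\mathbf z(\varphi_{l-1})$ is farther than $\Lambda$ from $\mathbf z(2\pi)$. Indeed, either $\varphi_{l-1}\ge\pi$ and we did not stop there, or $\mathbf z(\varphi_{l-1})$ is within $\Lambda/2$ of $\mathbf z(\pi)$. So the last step is longer than $\Lambda/2$, and (2) gives the required descent in all steps.

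As $b\to0$, the curve converges uniformly to a parametrization of $\Gamma$. Up to the parameter $\varphi_l$ it stays within $\Lambda/2$ of the visited points. Finally $-\Lambda\le y(\varphi_l)\le b-\sin^2(\varphi_l/2)$, so $\varphi_l\to2\pi$ as $b,\Lambda\to0$. □

We call this sequence of steps a *tour*.

**Lemma 4.3** *Suppose a schedule violates the slope condition. Then for some odd $m\ge3$ and some $\rho\ge1$ there is a sequential run on $\rho^2F(\mathbf x/\rho)$ that follows the schedule and whose set of limit points is $\rho\Gamma$.*

*Proof* For some $\delta>0$ we have $\sigma_k<\mu_k^{1+\delta}$ infinitely often. Choose $m$ with $m/(m-1)<1+\delta$.

A run on $\rho^2F(\mathbf x/\rho)$ is a rescaled run on $F$ with the schedule $(\Lambda_k/\rho,h_k/\rho^2)$, and we work with the latter. Put $d_k=\Lambda_k/\sqrt2$. For large $\rho$, every $k$ satisfies $\Lambda_k<1/2$ and
$$|g(y)|\le d_k^2/2\quad\text{for }|y|\le2d_k. \tag{3}$$
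The violation now reads
$$\sigma_k<\rho^\delta\mu_k^{1+\delta}\quad\text{for infinitely many }k. \tag{4}$$

Start at $(0,\bar b)$. Every stage begins at a point $(0,y)$ with $y>0$. Stage $k$ proceeds as follows.

- If the last move was an axis step and $\kappa y^m>\sigma_k$, make a tour with $b=y$.
- While $g(y)-g(y-d_k)>d_k^2+h_k$, make the *axis step* from $(0,y)$ to $(0,y-d_k)$.
- Try the four steps $(\pm d_k,\pm d_k)$.

All tour steps and axis steps are successful. By (3) an axis step is made only if $y>2d_k$, so $y$ stays positive. The four final steps fail, and this ends the stage.

At the end of stage $k$, either $y\le2d_k$ or $g'(y/2)\le d_k+h_k/d_k$. Hence $y\to0$. The costs are therefore positive and tend to zero, so all limit points lie on $\Gamma$.

An axis step from $y$ in stage $j$ requires
$$(2m+1)y^{m-1}\ge g'(y)>d_j+h_j/d_j\ge\varepsilon_j/2,$$
and it ends above $y/2$. So if the last move before stage $k$ was an axis step, then stage $k$ begins with
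$$y^m\ge\kappa'\mu_k^{m/(m-1)}, \tag{5}$$
where $\kappa'>0$ depends only on $m$.

Suppose there were only finitely many tours. Since $y\to0$, there would be infinitely many axis steps, and (5) would hold for all large $k$. With (4) this gives $\kappa y^m>\sigma_k$ for arbitrarily large $k$, which triggers another tour. So there are infinitely many tours, and by lemma 4.2 every point of $\Gamma$ is a limit point. □

**Theorem 4.4** *For a schedule the following statements are equivalent. In (b) and (c), runs with any fixed $\gamma$ and $\theta$ are allowed.*

*(a) The schedule satisfies the slope condition.*

*(b) On every real analytic function with compact level sets, every sequential run that follows the schedule has finite length and converges to a stationary point.*

*(c) On every polynomial in two variables with compact level sets, every sequential run that follows the schedule has only stationary limit points.*

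*Proof* Lemma 4.1 shows that (a) implies (b). Clearly (b) implies (c). Lemma 4.3 shows that (c) implies (a). □

For geometric stepsizes and $h=c\Lambda^q$, $q>1$, the slope condition holds exactly when $q\le2$. The theories in [4, 6] allow every $q>1$. The condition also fails for $h=\Lambda^2$ if the stepsize is reduced superlinearly, as in $\Lambda_{k+1}=\Lambda_k^{1.01}$.

Decoupling nevertheless has a real benefit. The choice $h_k=2^{-k}\Lambda_k$ satisfies the condition for any stepsizes $\Lambda_k\le2^{-k}$, however fast they decrease.

## 5 Asynchronous clusters

Lemma 4.1 bounds the total length of the successful steps in a cluster. It does not bound the jumps to received points, by which a worker moves between branches of the search. We now count the branches that can survive.

### 5.1 *The number of limit points*

**Definition 5.1** For an iteration, let $f^{\min}$ be the lowest cost among its origin and the points it releases. A worker is *greedy* if in each iteration the new origin either is one of these points and has cost $f^{\min}$, or has cost less than $f^{\min}$.

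For example, a worker is greedy if it releases only the trial point that gives it sufficient descent, and prefers a received point only when that point is strictly better. A nonstrict form of this test is suggested as an option in [6, section 3]. For such a worker the summability assumption below holds trivially.

**Theorem 5.2** *Let $f$ be real analytic with compact level sets, and suppose that exactly $p\ge1$ workers never stop. Assume that each of them is greedy, satisfies the slope condition, and has a finite sum of stepsizes over those unsuccessful iterations that release a point. Then one of the following holds.*

*(a) Each of the $p$ workers converges to a stationary point.*

*(b) $p\ge3$, these workers together have at most $p-1$ limit points, and at most $p-2$ of them are nonstationary.*

*Proof* Let $\ell(T)$ be the sum of the stepsizes of all iterations that start after time $T$ and release a point. By lemma 4.1 and the assumptions, $\ell(T)\to0$.

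The costs of the origins of each of the $p$ workers converge. Fix one such limit $f^*$. Let $\mathcal W$ be the set of those of the $p$ workers that have this limit, and let $\Omega$ be the set of their limit points. Call a worker of $\mathcal W$ *settled* if it reaches the cost $f^*$. Its origin is constant from then on.

There is $\eta>0$ such that, for all large $T$, the iterations that start after $T$ have three properties.

- They belong to workers that never stop.
- Those of settled workers have origins of cost $f^*$.
- Those of workers outside $\mathcal W$ release no point with cost in $[f^*,f^*+\eta]$.

The last property holds because the costs of the points released by a worker tend to that worker's own limit. The starting points and the points released by the remaining iterations form a finite set. So there is $v_T\in(f^*,f^*+\eta]$ such that none of them has its cost in $(f^*,v_T]$.

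Fix a level $v\in(f^*,v_T]$. We assign to each worker of $\mathcal W$ at most one *anchor*. For a settled worker it is the final origin. For any other worker it is the origin of an iteration that starts at a cost above $v$ and releases a point of cost at most $v$. A greedy worker ends such an iteration at a cost of at most $v$, so it has at most one such iteration.

We claim that every origin $\mathbf y$ with cost in $(f^*,v]$ lies within $\ell(T)$ of an anchor. Before becoming an origin, $\mathbf y$ was released by an iteration that started after $T$ and belongs to a worker of $\mathcal W$. Let $\mathbf y'$ be the origin of that iteration, so that $f(\mathbf y')\ge f^*$. If $f(\mathbf y')=f^*$ or $f(\mathbf y')>v$, then $\mathbf y'$ is an anchor. Otherwise repeat the argument with $\mathbf y'$. The iterations found in this way have strictly decreasing starting times. So the process ends, and the distances add up to at most $\ell(T)$. This proves the claim.

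Consequently $\Omega$ is covered by the closed balls of radius $\ell(T)$ around the anchors, for every $v\in(f^*,v_T]$. Letting $T\to\infty$ gives $|\Omega|\le|\mathcal W|$.

Now suppose a worker of $\mathcal W$ does not converge. Fix $T$ so large that distinct points of $\Omega$ are more than $2\ell(T)$ apart. The worker has at least two limit points, and only finitely many. So it moves by more than some fixed distance infinitely often. Take such an iteration, so late that $v=f(\mathbf x^+)\le v_T$ and that $\mathbf x^+$ is too far away to have been released in it. Note that $v>f^*$, since the worker is not settled.

By greediness, all points that the worker has released up to and including this iteration cost more than $v$. All its later iterations start at a cost of at most $v$. So the worker has no anchor at level $v$, and
$$2\le|\Omega|\le|\mathcal W|-1 .$$

Summing over the values $f^*$, we see that either all workers converge, or $p\ge3$ and there are at most $p-1$ limit points. By lemma 4.1 each worker has a stationary limit point. This gives (a) or (b). □

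The bound $p$ is attained by workers that start at $p$ distinct global minimizers. The bounds in (b) are attained too.

### 5.2 *Nonstationary limit points*

**Theorem 5.3** *Let $p\ge3$ and $f(\mathbf x)=\|\mathbf x\|^2(\|\mathbf x\|^2-1)(\|\mathbf x\|^2-2)$ on $\mathbb R^2$. There is a run of $p$ workers satisfying the assumptions of theorem 5.2 in which every worker has the same $p-1$ limit points, and $p-2$ of them are nonstationary. The workers use geometric stepsizes and $h=\Lambda^2/2$, and release only successful points. All messages arrive instantly.*

*Proof* Put $s=p-1$. For an integer $i$, let $i^*$ be the first of $i,i+p,i+2p,\dots$ that is divisible by $s$. Since $p\equiv1\pmod s$, we have $i\le i^*<i+ps$.

Fix a large $i_0$. For $i\ge i_0$ define $\mathbf x_i=r_i(\cos\varphi_i,\sin\varphi_i)$ with $f(\mathbf x_i)=4^{-i}$ as follows.

- If $s$ divides $i$, take the solution $r_i=(1+o(1))2^{-i}/\sqrt2$ and $\varphi_i=0$.
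- Otherwise take the solution $r_i=1-O(4^{-i})$. Let $\varphi_i=2\pi i/s$ for $i<i_0+s$, and let $\varphi_{i+s}=\varphi_i+\frac34\,2^{-i^*}$.

With $\Lambda=2^{-i^*}$, the ratio $\|\mathbf x_{i+s}-\mathbf x_i\|/\Lambda$ tends to $(1-2^{-s})/\sqrt2$ in the first case and to $3/4$ in the second. So it lies in $[1/2,1]$ if $i_0$ is large. The descent $4^{-i}(1-4^{-s})$ of this step exceeds $h=\Lambda^2/2$.

The workers start at $\mathbf x_{i_0},\dots,\mathbf x_{i_0+p-1}$. The worker with origin $\mathbf x_i$ uses $\Lambda=2^{-i^*}$. It tries $\mathbf x_{i+s}$, succeeds, and releases this point at time $i$.

If $s$ does not divide $i$, the worker ends its iteration at time $i+3/2$. The best point released by then is $\mathbf x_{i+1+s}=\mathbf x_{i+p}$, and the worker takes it.

If $s$ divides $i$, the worker ends its iteration at once and takes $\mathbf x_{i+s}$. It then tries the four coordinate steps with the same $\Lambda$ and $h$. They fail, because $f\ge0$ on the unit disc and $f(\mathbf x_{i+s})<h$. This certifying iteration ends at time $i+3/2$, and the worker takes $\mathbf x_{i+p}$.

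In both cases the worker holds $\mathbf x_{i+p}$ before time $i+p$, so the construction continues. Every worker is greedy. Its stepsize changes only after a certifying iteration, when it is divided by $2^{ps}$. Hence the slope condition holds.

The indices $i,i+p,i+2p,\dots$ pass cyclically through all residue classes modulo $s$. The points of class $0$ converge to $\mathbf 0$. The other $p-2$ classes converge to points of the unit circle, which are distinct if $i_0$ is large. On that circle $\|\nabla f\|=2$. □

Each of these workers would converge to a stationary point if it ran alone with its schedule. The nonstationary limit points are created by the exchange.

### 5.3 *The role of greedy acceptance*

In [6] failed trial points are broadcast too, and a worker need not move to its own best point. A branch can then survive in the message queue, and no bound on the number of limit points remains.

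**Theorem 5.4** *On $f(\mathbf x)=(\|\mathbf x\|^2-1)^2$, $\mathbf x\in\mathbb R^2$, two workers that satisfy all assumptions of theorem 5.2 except greediness can have uncountably many limit points. All messages are delivered in order, with unbounded delays.*

*Proof* For $i\ge1$ let $\Lambda_i=4^{-i}$, $h_i=\Lambda_i^2$ and $\mathbf x_i=(1+\Lambda_i/8)(\cos\varphi_i,\sin\varphi_i)$, where
$$\varphi_1=0,\qquad\varphi_{2i}=\varphi_i-\tfrac34\Lambda_i,\qquad\varphi_{2i+1}=\varphi_i+\tfrac34\Lambda_i .$$
The costs $f(\mathbf x_i)$ decrease strictly, and $f(\mathbf x_i)<h_i$. The points $\mathbf x_{2i}$ and $\mathbf x_{2i+1}$ are at distances between $\Lambda_i/2$ and $\Lambda_i$ from $\mathbf x_i$.

The two workers act simultaneously and identically. In iteration $i$ their origin is $\mathbf x_i$. They try and release $\mathbf x_{2i}$, $\mathbf x_{2i+1}$, and the four points at distance $\Lambda_i$ in the radial and tangential directions. The last four cost more than $\mathbf x_i$. All six steps fail because $f\ge0$, so the iteration is certifying.

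Let the messages be delayed so that, at the end of iteration $i$, each worker has received the other's points up to $\mathbf x_{i+1}$. This is the best received point. It is accepted by the simple descent test that [6] applies when the SDG returns zero.

Every infinite path from $1$ in the binary tree $i\mapsto2i,2i+1$ gives a limit point. If two paths split at node $i$, their angles differ there by $\frac32\Lambda_i$. Each angle later changes by at most $\frac34\sum_{j>i}\Lambda_j=\Lambda_i/4$. All angles lie in $[-1/4,1/4]$, so distinct paths give distinct limit points. □

### 5.4 *Comparison with asynchronous pattern search*

Kolda and Torczon [15] prove, for smooth functions and bounded delays, that the workers of asynchronous parallel pattern search share a stationary accumulation point. Their result concerns a subsequence. Theorem 5.2 needs analyticity and sufficient descent, but it controls all limit points and assumes nothing about delays. The reason is that its proof cuts the search at a level of the cost function instead of at a moment in time, and each worker crosses that level only once.

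## 6 Example: coordinate search

The runs constructed so far use carefully chosen directions and starting points. We now show that neither choice is responsible for the threshold $q=2$.

By *coordinate search* we mean the following method. If one of the points $\mathbf x\pm\Lambda\mathbf e_i$ costs less than $f(\mathbf x)-h$, move to any such point and multiply $\Lambda$ by any of $1,2,4,\dots$. Otherwise stay and halve $\Lambda$. This covers complete polling and every polling order. In this section $h=0$ is also allowed.

Let $\Delta_0$ be the initial stepsize and $\Delta_k=2^{-k}\Delta_0$. The stepsizes cannot be bounded away from zero, since then only finitely many lattice points could be visited and the step would be halved forever. So for each $k\ge0$ there is a first failed iteration $t_k$ with stepsize $\Delta_k$. Up to $t_k$ all stepsizes are multiples of $\Delta_k$. A superscript $k$ denotes the value of a variable at iteration $t_k$.

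Given $q>2$, choose an even $M\ge4$ with $\nu=M/(M-1)<q-1$. For $u_1,v_1,u_2,v_2\in\mathbb R$ and $\mathbf w\in\mathbb R^2$ let
$$f=\sum_{i=1}^2\Big[(v_i-u_i)^2+u_i^M\big(1+\|\mathbf w-\mathbf e_i\|^2\big)\Big]+\big(\|\mathbf w\|^2-1\big)^4 . \tag{6}$$
This polynomial has compact level sets. As in the smooth "Mexican hat" example of [11], the motion takes place along a circle of stationary points. Here it is driven by the grid. The search stalls in each valley $v_i=u_i$ at a place determined by the binary digits of the starting point. The ratio $u_1^M/u_2^M$ therefore keeps changing, and $\mathbf w$ has to follow it.

Put $r_i=v_i-u_i$ and $U_i=u_i^M$. In the next two lemmas we fix a run on (6) with $0\le h\le C_0\Lambda^q$. Constants may depend on the run.

**Lemma 6.1** *At iteration $t_k$, with $\Delta=\Delta_k$ and $s_i=\operatorname{sign}u_i$,*
$$|r_i|\le\Delta/2+o(\Delta),\qquad M|u_i/2|^{M-1}\le\Delta+2s_ir_i+o(\Delta), \tag{7}$$
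$$\|\mathbf w\|\to1,\qquad w_1U_2-w_2U_1=o(\Delta^\nu),\qquad f=O(\Delta). \tag{8}$$

*Proof* We have $h/\Delta=o(\Delta^\nu)$ and $1<\nu\le4/3$. Failure of both steps in $v_i$ gives $2|r_i|\le\Delta+h/\Delta$. If $|u_i|\ge2\Delta$, failure of the step that moves $u_i$ toward zero gives
$$M\Delta|u_i/2|^{M-1}\le|u_i|^M-(|u_i|-\Delta)^M\le\Delta^2+2s_ir_i\Delta+h .$$
If $|u_i|<2\Delta$, the second estimate in (7) follows from the first. This proves (7), and hence $U_i=O(\Delta^\nu)$.

Put $\rho=\|\mathbf w\|^2-1$ and $U=U_1+U_2$. Then
$$\nabla_{\mathbf w}f=(8\rho^3+2U)\mathbf w-2(U_1,U_2),\qquad\nabla^2_{\mathbf w}f=(8\rho^3+2U)\mathbf I+48\rho^2\mathbf w\mathbf w^{\mathrm T}.$$
For large $k$ this Hessian is at most $-\mathbf I$ in a fixed ball around $\mathbf w=\mathbf 0$. Inside that ball one of two opposite steps gains at least $\Delta^2/2>h$. So $\mathbf w^k$ is bounded away from $\mathbf 0$ for large $k$.

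Within distance $\Delta$ of $\mathbf w^k$ the Hessian is $O(\rho^2+\Delta^2+U)$. Failure of the four steps in $\mathbf w$ therefore gives
$$\nabla_{\mathbf w}f=O(\Delta\rho^2)+o(\Delta^\nu). \tag{9}$$
It follows that $|\rho|^3=O(\Delta\rho^2+\Delta^\nu)$, and so $\rho=O(\Delta^{\nu/3})$. This gives the first and third claims of (8). Since $1+2\nu/3>\nu$, estimate (9) becomes $\nabla_{\mathbf w}f=o(\Delta^\nu)$. Its scalar product with $(w_2,-w_1)$ gives the second claim. □

Let $\bar r_i,\bar u_i$ be the values at the starting point, and put $d_{i,k}=\operatorname{dist}(\bar r_i,\Delta_{k+1}\mathbb Z)$. This distance is nonincreasing in $k$. Call the starting point *typical* if it has two properties.

- The sequence $(\bar r_1,\bar u_1,\bar r_2,\bar u_2)/\Delta_k$ visits every nonempty open subset of $(\mathbb R/\mathbb Z)^4$ infinitely often.
- For $i=1,2$ and all large $k$, $d_{i,k}\ge\Delta_k^{5/4}$.

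Almost every point is typical. The first property holds because the binary digits of a uniformly distributed point of the torus are independent. The second follows from the Borel–Cantelli lemma, since $\sum_k\Delta_k^{1/4}<\infty$.

**Lemma 6.2** *If the starting point is typical, there is $\kappa>0$ such that for $i=1,2$ and all large $k$ the sign of $u_i^k$ is constant and $|u_i^k|^{M-1}\ge\kappa d_{i,k}$.*

*Proof* We drop the index $i$. Call a move in $u$ or $v$ *free* if it strictly decreases $|r|$, and *costly* otherwise.

Consider a part of the run that has no costly move and begins with the value $r$. The free moves that do not reverse the sign of this variable have total length at most $|r|$. A move that reverses the sign has length $|r_{\rm old}|+|r_{\rm new}|<2|r|$. These lengths decrease strictly and belong to $\Delta_02^{\mathbb Z}$, so they add up to at most $4|r|$. Hence
$$u\text{ changes by at most }5|r|\text{ before the next costly move.} \tag{10}$$

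There are infinitely many costly moves. Otherwise (10) and $u^k\to0$ would give $|u^k|\le5|r^k|$ for all large $k$. But for infinitely many $k$,
$$\operatorname{dist}(\bar r,\Delta_k\mathbb Z)<\Delta_k/100\quad\text{and}\quad\operatorname{dist}(\bar u,\Delta_k\mathbb Z)>\Delta_k/4 .$$
For large such $k$, (7) gives $|r^k|<\Delta_k/100$, while $|u^k|>\Delta_k/4$. This is a contradiction.

Now take a costly move from $(u,r)$ to $(u',r')$, made between $t_{k-1}$ and $t_k$ with stepsize $\Lambda$. The number $(r+r')/2$ is congruent to $\bar r$ modulo $\Delta_{k+1}$. Therefore
$$r'^2-r^2=\Lambda|r+r'|\ge2\Lambda d_k .$$
Let $A$ bound $1+\|\mathbf w-\mathbf e_i\|^2$ along the run. Since the move decreases $f$, it decreases $|u|$, and $AM\Lambda|u|^{M-1}\ge2\Lambda d_k$. Thus
$$|u|\ge b_k:=\big(2d_k/(AM)\big)^{1/(M-1)} .$$
For large $k$, $b_k$ is at least a constant multiple of $\Delta_k^{5/12}$. On the other hand $r^2$ and $r'^2$ are at most $f^{k-1}=O(\Delta_k)$. So $|r|$, $|r'|$ and $\Lambda$ are $O(\Delta_k^{1/2})=o(b_k)$. For large $k$ the move therefore keeps the sign of $u$, and $|u'|-5|r'|\ge b_k/2$.

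By (10), the sign and the bound $|u|\ge b_k/2$ persist until the next costly move. Since $b_k$ is nonincreasing, the lemma follows. □

**Theorem 6.3** *Fix the initial stepsize $\Delta_0>0$.*

*(a) If $h=c\Lambda^q$ with $c>0$ and $1<q\le2$, then every run of coordinate search on a real analytic function with compact level sets converges to a stationary point.*

*(b) Let $q>2$ and let $f$ be the polynomial (6). For almost every starting point in $\mathbb R^6$, no run of coordinate search with $0\le h\le C_0\Lambda^q$ converges, whatever the constant $C_0$.*

*Proof* (a) For $t_{k-1}<t\le t_k$ we have $\sigma_t\ge c\Delta_k^{q-1}$ and $\mu_t=O(\Delta_k^{q-1})$. So the slope condition holds, and lemma 4.1 applies.

(b) Take a typical starting point and any run. Let $s_1$ be the eventual sign of $u_1^k$, and let $0<\eta<1/4$. For infinitely many $k$ we have, modulo $1$,
$$s_1\bar r_1/\Delta_k\in\big(-\tfrac12+\tfrac\eta2,\,-\tfrac12+\eta\big),\qquad\bar r_2/\Delta_k\in\big(\tfrac18,\tfrac38\big).$$
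For large such $k$, the first estimate in (7) shows that $s_1r_1^k/\Delta_k$ itself lies in the first interval. The second estimate then gives $M|u_1^k/2|^{M-1}\le3\eta\Delta_k$. Also $d_{2,k}\ge\Delta_k/8$, so lemma 6.2 gives $|u_2^k|^{M-1}\ge\kappa\Delta_k/8$.

Thus $U_2^k$ is at least a constant multiple of $\Delta_k^\nu$, and $U_1^k/U_2^k\le K\eta^\nu$ with $K$ independent of $\eta$. By (8), $|w_1^k|\le K\eta^\nu+o(1)$ along these $k$. Since $\eta$ is arbitrary, the run has a limit point with $\mathbf w=\pm\mathbf e_2$. Exchanging the indices gives a limit point with $\mathbf w=\pm\mathbf e_1$. □

For $q>7/3$, and in particular for $h=\Lambda^3$ or $h=0$, one can take $M=4$. The polynomial then has degree eight. Unlike the examples in [8, 9], this one needs no particular starting point or order of the directions, and it withstands a sufficient descent test.

## 7 Conclusion

On analytic functions with compact level sets, the slope condition marks exactly how far sufficient descent can be decoupled from the stepsize if all sequential runs with a prescribed schedule are to converge. For power laws and geometric stepsizes the boundary is $h=c\Lambda^2$. Every higher power allows coordinate search to fail on a polynomial from almost every starting point.

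Under the slope condition, $p$ greedy workers that exchange successful points have at most $p$ limit points, regardless of delays. One or two such workers always converge to stationary points. For $p\ge3$ the largest possible number of nonstationary limit points is $p-2$. If failed points are also exchanged and acceptance is not greedy, two workers can have uncountably many limit points.

The nonstationary limit points in this paper rely on the freedom of the SDG to choose its directions. In the coordinate search example all limit points are minimizers, and we do not claim that six is the smallest dimension for it.
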